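# Sharp limits to the strong convergence of two projection-type methods in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann-type and viscosity-type projection and contraction methods of Gibali, Thong and Tuan converge in norm and choose their step sizes by an Armijo search. We determine how much more than $L^2$ convergence they give for strongly monotone, $L$-Lipschitz superposition operators with bounded data, under pointwise or ball constraints. The viscosity contraction is $\rho I$, and the anchor weights $\alpha_n$ decrease to zero with $\alpha_{n+1}/\alpha_n\to1$. Suppose that the first trial step exceeds $1/L$. Then, for all values of the other parameters, there is a scalar problem whose iterates are unbounded in every $L^q$ with $q>2$. If $\alpha_n\asymp n^{-\nu}$ with $0<\nu\le1$, convergence in $L^2\log^\sigma L$ is guaranteed exactly when $\sigma<2\nu$. For systems with at least four components, almost everywhere convergence is guaranteed exactly when $\sum\alpha_n^2<\infty$. When this series diverges, the iterates can diverge at every point although the search never rejects a step.

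**Keywords** Variational inequality · Projection and contraction method · Armijo rule · Superposition operator · Almost everywhere convergence

**Mathematics Subject Classification** 47J20 · 47H30 · 65K15 · 46E30

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and $L$-Lipschitz. We consider the variational inequality (VI) of finding $p\in C$ with

$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C.\tag{1}$$

Korpelevich's extragradient method [8] solves (1) with a fixed step below $1/L$. The projection and contraction method of He [5] and Sun [10] replaces its second projection by an explicit correction. Gibali, Thong and Tuan [4] gave two strongly convergent variants that do not use $L$. Given $\lambda>0$, $l,\mu\in(0,1)$ and $\gamma\in(0,2)$, both take the largest $\tau_n\in\{\lambda,\lambda l,\lambda l^2,\dots\}$ for which

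$$y_n=P_C(x_n-\tau_nAx_n)\quad\text{satisfies}\quad\tau_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|.\tag{2}$$

With $r_n=x_n-y_n$, they then compute

$$d_n=r_n-\tau_n(Ax_n-Ay_n),\qquad\omega_n=\gamma(1-\mu)\frac{\|r_n\|^2}{\|d_n\|^2},\qquad z_n=x_n-\omega_nd_n.\tag{3}$$

The Mann-type and viscosity-type updates are, respectively,

$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nz_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n,\tag{4}$$

where $f$ is a contraction.

The first experiment in [4] is set in $L^2(0,1)$, with $(Ax)(t)=\max\{0,x(t)\}$. For an operator of this kind and pointwise constraints, a method with fixed steps treats each $t$ separately. It is therefore natural to ask whether the $L^2$ convergence in [4] can be improved to convergence in a stronger norm, or almost everywhere. The difficulty is that $\tau_n$ and $\omega_n$ are computed from integrals, which hardly detect an instability on a small set.

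We answer both questions for strongly monotone superposition operators with bounded data. We assume that $\lambda L>1$, that the weights are regular (Condition 3.3), and that $f=\rho I$, as in the experiments of [4].

- On a scalar problem built from $\max\{0,\cdot\}$, every $L^q$ norm with $q>2$ grows exponentially along a subsequence. For $\alpha_n\asymp n^{-\nu}$ the exact endpoint is $L^2\log^{2\nu}L$: the iterates are always bounded in this space but need not converge in it (Theorem 3.1 and Corollary 3.1).
- For systems with at least four components, the iterates converge almost everywhere on all problems if and only if $\sum\alpha_n^2<\infty$ (Theorem 3.2).

Earlier counterexamples, such as those of Hundal [6] and of Bauschke and Tung [1], separate weak convergence from norm convergence. Recent rates for adaptive extragradient methods [9,16] are measured in the norm used by the step size rule. The closest work we know is that of Kelley and Sachs [7] and Tian and Dunn [12], who give local convergence and mesh independence results for gradient projection in optimal control. Adaptive gradient steps are also known to exceed the linear stability bound [13]. We know of no earlier determination of the integrability or the pointwise behaviour of the iterates (2)–(4). Our second construction combines the classical "typewriter" sequence with an excitable planar system of the kind studied by FitzHugh [3].

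Section 2 collects notation and known facts, and Sect. 3 proves the main results. Section 4 applies them to the parameters of [4], to finite grids and to related methods. Section 5 concludes.

## 2 Preliminaries

From now on $H=L^2((0,1);\mathbb R^N)$, with norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm and $N_C$ for the normal cone. For $\sigma\ge0$, convergence and boundedness in $L^2\log^\sigma L$ refer to the functional

$$I_\sigma(u)=\int_0^1|u|^2\log^\sigma(e+|u|)\,dt.$$

**Definition 2.1**

1. $A$ is a *superposition operator of class $(m,L)$* if $(Ax)(t)=a(t,x(t))$, where $a$ is measurable in $t$, $a(\cdot,0)$ is bounded, and for all $t,\xi,\xi'$,
$$\langle a(t,\xi)-a(t,\xi'),\xi-\xi'\rangle\ge m|\xi-\xi'|^2,\qquad|a(t,\xi)-a(t,\xi')|\le L|\xi-\xi'|.$$
2. $C$ is a *pointwise set* if $C=\{x:x(t)\in Z\text{ a.e.}\}$ for a closed convex set $Z\subset\mathbb R^N$ containing $0$.

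For a pointwise set, $P_C$ acts pointwise, and $p\in H$ solves (1) exactly when $p(t)$ solves the VI for $a(t,\cdot)$ on $Z$ for almost every $t$. The whole space is a pointwise set, and in that case $d_n=\tau_nAy_n$.

**Lemma 2.1** [4, Lemmas 3.1, 3.2 and the proof of Lemma 3.3] *The quantities in (2) and (3) satisfy $\underline\tau:=\min\{\lambda,\mu l/L\}\le\tau_n\le\lambda$, $d_n\in\tau_n(A+N_C)y_n$, and*

$$(1-\mu)\|r_n\|\le\|d_n\|\le(1+\mu)\|r_n\|,\qquad\langle r_n,d_n\rangle\ge(1-\mu)\|r_n\|^2.$$

Hence, if $r_n\ne0$,

$$\underline\omega:=\frac{\gamma(1-\mu)}{(1+\mu)^2}\le\omega_n\le\gamma\frac{\langle r_n,d_n\rangle}{\|d_n\|^2}\le\overline\omega:=\frac{\gamma}{1-\mu}.\tag{5}$$

Expanding the square and using (5), we obtain for $0\le\kappa\le\omega_n$ and $v\in H$

$$\|x_n-\kappa d_n-v\|^2\le\|x_n-v\|^2-\kappa(2-\gamma)(1-\mu)\|r_n\|^2-2\kappa\langle d_n,y_n-v\rangle.\tag{6}$$

**Lemma 2.2** *Let $\{\alpha_n\}$ be positive and nonincreasing, with $\alpha_{n+1}/\alpha_n\to1$. For each $\epsilon>0$ there is $K$ such that $\alpha_k\le K\alpha_ne^{\epsilon|n-k|}$ for all $k,n$. In particular, every geometrically decaying sequence is $o(\alpha_n)$. Moreover, if $0\le a_{n+1}\le(1-c)a_n+b\alpha_n$ with $0<c<1$ and $a_0,b\ge0$, then $a_n\le K'(a_0+b)\alpha_n$, where $K'$ depends only on $c$ and $\{\alpha_n\}$.*

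*Proof* All but finitely many of the ratios $\alpha_i/\alpha_{i+1}$ are at most $e^\epsilon$, which gives the first two assertions. For the last one, iterate the inequality and choose $\epsilon$ with $e^\epsilon(1-c)<1$. □

**Lemma 2.3** [14] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+c_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

## 3 Main results

We work under the following conditions.

**Condition 3.1** $A$ is a superposition operator of class $(m,L)$ with $m>0$, and $x_0\in L^\infty$.

**Condition 3.2** $C$ is a pointwise set or a closed ball centred at $0$.

**Condition 3.3** The sequence $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$, $\alpha_{n+1}/\alpha_n\to1$ and $\sum\alpha_n=\infty$. Moreover, $\underline\beta\le\beta_n\le1-\alpha_n$ for some $\underline\beta>0$.

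**Algorithm 3.1**

**Initialization:** Choose $\lambda>0$, $l,\mu\in(0,1)$, $\gamma\in(0,2)$ and $x_0\in H$.

**Step 1.** Compute $\tau_n$ and $y_n$ from (2).

**Step 2.** Compute $d_n$, $\omega_n$ and $z_n$ from (3). If $r_n=0$, put $\omega_n=\underline\omega$ and $z_n=x_n$.

**Step 3.** Put $x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nz_n$ and return to Step 1.

*Remark 3.1* The viscosity update with $f=\rho I$, $0\le\rho<1$, and weights $\alpha_n'$ is the case $\alpha_n=(1-\rho)\alpha_n'$, $\beta_n=1-\alpha_n'$. So Algorithm 3.1 covers both updates in (4). The methods of [4] stop when $r_n=0$, which never happens in our counterexamples.

Let $p$ be the unique solution of (1) and put $u_n=x_n-p$. With $\kappa_n=\beta_n\omega_n$, Step 3 reads

$$x_{n+1}=(1-\alpha_n)x_n-\kappa_nd_n,\qquad\underline\kappa:=\underline\beta\,\underline\omega\le\kappa_n\le\overline\omega\beta_n.\tag{7}$$

**Lemma 3.1** *Under Conditions 3.1–3.3 there is $K\ge2$ such that, for all $n$,*

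$$\|u_n\|\le K\alpha_n,\qquad\|u_n\|_\infty\le K^{n+1}.\tag{8}$$

*The constant depends only on the parameters of the algorithm, on $m$ and $L$, and on upper bounds for $\|x_0\|_\infty$ and $\|a(\cdot,0)\|_\infty$.*

*Proof* Condition 3.2 gives $|P_Cx|\le|x|$ pointwise. Applying this to $p=P_C(p-\tau Ap)$ with $\tau=m/L^2$, we get

$$|p|\le(1-m^2/L^2)^{1/2}|p|+\tau|a(\cdot,0)|,$$

so $p$ is bounded. Likewise $|y_n|\le(1+\lambda L)|x_n|+\lambda|a(\cdot,0)|$, and $|d_n|\le(1+\lambda L)|r_n|$. By (7), $\|x_{n+1}\|_\infty$ is at most a constant times $1+\|x_n\|_\infty$. This proves the second bound.

Strong monotonicity gives $\langle d_n,y_n-p\rangle\ge\underline\tau m\|y_n-p\|^2$. Since $\|u_n\|^2\le2\|r_n\|^2+2\|y_n-p\|^2$, inequality (6) yields $\|z_n-p\|\le(1-c)\|u_n\|$ for some $c\in(0,1)$. Therefore

$$\|u_{n+1}\|\le(1-\alpha_n-c\underline\beta)\|u_n\|+\alpha_n\|p\|,\tag{9}$$

and Lemma 2.2 gives the first bound. □

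Our counterexamples need $\lambda L>1$. The next result shows that the number $1$ cannot be lowered for all parameters at once.

**Proposition 3.1** *Assume Conditions 3.1 and 3.3, and let $C$ be a pointwise set. If $\lambda L<1$ and $\gamma\le1-\mu$, then $\|u_n\|_\infty=O(\alpha_n)$.*

*Proof* Here $\omega_n\le1$. At almost every $t$ we have $\langle d_n,y_n-p\rangle\ge\underline\tau m|y_n-p|^2$ and

$$2\langle r_n,d_n\rangle-|d_n|^2=|r_n|^2-|r_n-d_n|^2\ge(1-\lambda^2L^2)|r_n|^2.$$

Hence

$$|z_n-p|^2\le|u_n|^2-\underline\omega(1-\lambda^2L^2)|r_n|^2-2\underline\omega\,\underline\tau m|y_n-p|^2.$$

Thus (9) holds in $L^\infty$, with another constant $c$, and Lemma 2.2 applies. □

In both constructions $C=H$, $\Lambda:=\lambda L>1$, and $m$ is any number with

$$0<s:=\lambda m\le\min\{\mu/2,\ 1/(2\overline\omega)\}.\tag{10}$$

**Lemma 3.2** *Assume Condition 3.3 and (10), and let $C=H$. Fix $t$ and a coordinate. Suppose that at both $x_n(t)$ and $y_n(t)$ the operator acts on this coordinate as $\xi\mapsto m(\xi+b)$. Then the values $\xi_n$ of this coordinate of $x_n(t)$ satisfy*

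$$\xi_{n+1}+b=\pi_n(\xi_n+b)+b\alpha_n,\qquad0<\pi_n\le1-\alpha_n.\tag{11}$$

*If $\tau_n=\lambda$, then $\pi_n\le\overline\pi:=1-\underline\kappa s/2$. If $b>0$ and $b\alpha_n\le\xi_n+b\le b$, then the same bounds hold with $n+1$ in place of $n$.*

*Proof* By (7), $\pi_n=1-\alpha_n-\kappa_n\tau_nm(1-\tau_nm)$. By (10), $\tau_nm\le1/2$ and $\kappa_n\tau_nm\le\beta_n/2$. All assertions follow from these facts, $\beta_n\le1-\alpha_n$ and $\alpha_{n+1}\le\alpha_n$. □

### 3.1 Integrability of the iterates

The following example attains both orders of growth in (8) on the same set, apart from the base of the exponential.

**Theorem 3.1** *Assume Condition 3.3, $\lambda L>1$ and (10). Let $N=1$, $C=H$ and $x_0=0$. There is a nondecreasing function $\delta:(0,1)\to(0,1]$ with the following property. For the operator*

$$Ax=m(x+1)+(L-m)\max\{0,\ x+1-\delta\},\tag{12}$$

*which is of class $(m,L)$ and has the solution $p\equiv-1$, there are constants $c,c_0>0$, indices $n_k\to\infty$ and numbers $t_k\in(0,1)$ such that*

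$$u_{n_k}\ge e^{cn_k}\ \text{ on }(0,t_k),\qquad\int_0^{t_k}u_{n_k}^2\,dt\ge c_0^2\alpha_{n_k}^2.\tag{13}$$

*Proof* The constant $K$ in (8) can be chosen independently of $\delta$. Put

$$c_0=\frac{\mu s}{2\Lambda^2},\qquad c_1=\frac{\underline\kappa s(\Lambda-1)}2,\qquad c=\frac12\log(1+c_1),\qquad t_0=\delta_0=1.$$

For $k=1,2,\dots$ choose the following numbers in order, using Lemma 2.2 for (b):

- (a) an integer $i_k\ge k$ with $\alpha_{i_k}\le c_1$ and $K\alpha_{i_k}(2/t_{k-1})^{1/2}\le\delta_{k-1}$;
- (b) an integer $j_k>i_k$ with $\overline\pi^{\,j_k-i_k}K^{i_k+1}\le\alpha_{j_k}$;
- (c) an integer $j_k'>j_k$ such that $\frac12\alpha_{j_k}(1+c_1)^{n-j_k-1}\ge e^{cn}$ for all $n\ge j_k'$;
- (d) $t_k\in(0,t_{k-1}/2]$ with $\sqrt{t_k}\,K^{j_k'+1}\le c_0\alpha_{j_k'}$;
- (e) the least integer $n_k'>j_k'$ with $\sqrt{t_k}\,e^{cn_k'}>c_0$;
- (f) $\delta_k=\min\{\delta_{k-1},\alpha_{n_k'}/\Lambda\}$.

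Define $\delta=\delta_k$ on $[t_{k+1},t_k)$ for $k\ge0$. Every iterate is constant on each of these intervals.

**Claim 1.** *We have $\alpha_n\le u_n\le1$ on $[t_1,1)$ for all $n$, and $u_n\le\delta$ on $[t_k,1)$ for $n\ge i_k$.*

If $u_n(t)\le\delta(t)$ and $\tau\le\lambda$, the trial point $y=x_n-\tau Ax_n$ satisfies

$$y(t)+1=(1-\tau m)u_n(t)\le\delta(t).$$

So (11) holds at such a point $t$, with $b=1$. On $[t_1,1)$ we have $\delta=u_0=1$, and the first assertion follows from Lemma 3.2 by induction.

Each of the $k$ intervals forming $[t_k,1)$ has length at least $t_{k-1}/2$. By (8) and (a), on each of them $|u_n|\le\delta_{k-1}\le\delta$ for $n\ge i_k$.

**Claim 2.** *If $n\ge i_k$ and $\int_0^{t_k}u_n^2\le c_0^2\alpha_n^2$, then $\tau_n=\lambda$.*

Let $r=\lambda Ax_n$ and $y=x_n-r$. On $[t_k,1)$, Claim 1 gives $\lambda(Ax_n-Ay)=sr$. On $(0,t_k)$ we have $\lambda|Ax_n-Ay|\le\Lambda^2|u_n|$. Also $\|r\|^2\ge s^2\alpha_n^2/2$, by Claim 1 and $t_1\le1/2$. Therefore

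$$\lambda^2\|Ax_n-Ay\|^2\le s^2\|r\|^2+\Lambda^4c_0^2\alpha_n^2\le\Big(\frac{\mu^2}4+\frac{\mu^2}2\Big)\|r\|^2,$$

and the first trial step is accepted.

Now let $n_k$ be the first $n\ge i_k$ with $\int_0^{t_k}u_n^2>c_0^2\alpha_n^2$, or $n_k=\infty$ if there is none. By (8) and (d), $n_k>j_k'$. By Claim 2, $\tau_n=\lambda$ for $i_k\le n<n_k$.

**Claim 3.** *We have $u_n\ge e^{cn}$ on $(0,t_k)$ for $j_k'\le n\le\min\{n_k,n_k'\}$.*

Fix $t<t_k$, so that $\delta(t)\le\delta_k$, and let $i_k\le n<\min\{n_k,n_k'\}$. At the point $t$,

$$y_n+1=(1-s)u_n-(\Lambda-s)\max\{0,u_n-\delta\}.$$

Since $\Lambda>1$, this is at most $\delta$, so $d_n=s(y_n+1)$. It is also at most $(1-\Lambda)u_n+\Lambda\delta_k$. By (7),

$$u_{n+1}\ge\big(1-\alpha_n+\kappa_ns(\Lambda-1)\big)u_n-\kappa_ns\Lambda\delta_k+\alpha_n.$$

Using $\kappa_ns\le1/2$, (a) and (f), we obtain

$$u_n(t)\ge0\quad\Longrightarrow\quad u_{n+1}(t)\ge(1+c_1)u_n(t)+\alpha_n/2.\tag{14}$$

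If $u_n(t)$ were negative for all $n\in[i_k,j_k]$, then (11), (8) and (b) would give

$$u_{j_k}(t)\ge-\overline\pi^{\,j_k-i_k}K^{i_k+1}+\alpha_{j_k}\ge0,$$

a contradiction. So $u_n(t)\ge0$ for some $n\in[i_k,j_k]$. Then (14) gives

$$u_n(t)\ge\tfrac12\alpha_{j_k}(1+c_1)^{n-j_k-1}\qquad\text{for }j_k<n\le\min\{n_k,n_k'\},$$

and (c) proves the claim.

Finally, if $n_k>n_k'$, then Claim 3 and (e) give $\int_0^{t_k}u_{n_k'}^2>c_0^2$, contrary to the definition of $n_k$. Thus $n_k\le n_k'$, and (13) follows from Claim 3. □

**Corollary 3.1** *Assume Condition 3.3 and $\lambda L>1$.*

1. *On the problem of Theorem 3.1, $\limsup_n n^{-1}\log\|u_n\|_q>0$ for every $q\in(2,\infty]$.*
2. *Let $\alpha_n\asymp n^{-\nu}$ with $0<\nu\le1$. Every problem satisfying Conditions 3.1 and 3.2 has $I_\sigma(u_n)=O(n^{\sigma-2\nu})$, and the problem of Theorem 3.1 has $I_\sigma(u_{n_k})\asymp n_k^{\sigma-2\nu}$. Hence convergence in $L^2\log^\sigma L$ is guaranteed exactly when $\sigma<2\nu$, and boundedness exactly when $\sigma\le2\nu$.*
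3. *For the weights in part 2 and the problem of Theorem 3.1, $\int_0^1\Psi(|u_{n_k}|)\,dt\to\infty$ for every measurable $\Psi\ge0$ with $\Psi(\xi)/(\xi^2\log^{2\nu}\xi)\to\infty$ as $\xi\to\infty$.*

*Proof* The upper bound in part 2 follows from (8), because $I_\sigma(u_n)\le\log^\sigma(e+K^{n+1})\|u_n\|^2$. For any measurable $\Psi\ge0$, (13) gives

$$\int_0^1\Psi(|u_{n_k}|)\,dt\ge c_0^2\alpha_{n_k}^2\inf_{\xi\ge e^{cn_k}}\frac{\Psi(\xi)}{\xi^2}.$$

This yields the lower bounds in parts 2 and 3. With $\Psi(\xi)=\xi^q$ and Lemma 2.2 it yields part 1 for finite $q$. The case $q=\infty$ is contained in (13). □

### 3.2 Pointwise convergence

The iterates in Theorem 3.1 still converge at every point, because they are constant on fixed intervals. To destroy pointwise convergence, each point must leave the solution infinitely often. We use two auxiliary lemmas. The first shows that a step of length $\lambda$ can reproduce any vector field with a small Lipschitz constant.

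**Lemma 3.3** *Let $0<\ell\le1/4$. Let $G(t,\cdot):\mathbb R^3\to\mathbb R^3$ be $(\ell/2)$-Lipschitz and measurable in $t$, with $G(t,0)=0$. There is an $\ell$-Lipschitz map $S(t,\cdot)$, measurable in $t$, such that $S(t,0)=0$ and*

$$S(t,U)-S(t,-S(t,U))=G(t,U)\quad\forall U\in\mathbb R^3.\tag{15}$$

*Proof* Fix $t$. The $\ell$-Lipschitz maps vanishing at $0$ form a complete space under the metric $\sup_{U\ne0}|S(U)-S'(U)|/|U|$. The transformation $S\mapsto G+S\circ(-S)$ preserves this space, since $\ell/2+\ell^2\le\ell$. It has Lipschitz constant at most $2\ell<1$, because

$$|S(-SU)-S'(-S'U)|\le\ell|SU-S'U|+|(S-S')(-S'U)|.$$

Its fixed point solves (15). The Picard iterates starting from $0$ are measurable in $t$, and so is their limit. □

The second lemma provides a planar field that turns a small positive perturbation into a single pulse. Write $w=(w^1,w^2)$ and $Q=[-1,1]^2$.

**Lemma 3.4** *There are a Lipschitz map $F:\mathbb R^2\to\mathbb R^2$ and constants $T_*,R>0$ and $\epsilon\in(0,1/8]$ such that $F(w)=(2|w^1|,-2w^2)$ on $Q$ and the following holds. Suppose that $|w_{n'}-(\frac12,0)|\le2\epsilon$ and, for $n\ge n'$,*

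$$w_{n+1}=(1-\alpha_n)w_n+h_nF(w_n),\qquad0<h_n\le\epsilon,\qquad0\le\alpha_n\le\epsilon h_n.$$

*If $n''$ is the first index with $h_{n'}+\dots+h_{n''-1}\ge T_*$, then $|w_n|\le R$ for $n'\le n\le n''$, and $|w_{n''}-(-\frac12,0)|\le\frac14$.*

*Proof* Take a smooth simple arc from $(1,0)$ to $(-1,0)$ that otherwise avoids $Q$. Let it begin with the segment from $(1,0)$ to $(2,0)$ and end with the segment from $(-2,0)$ to $(-1,0)$. Parametrize it smoothly with a nonzero velocity that equals $(2|w^1|,0)$ on these two segments.

Define $F$ as this velocity on the arc, and by the stated formula on $Q$. This map is Lipschitz on the union, so it has a Lipschitz extension to the plane. The solution of $\dot w=F(w)$ starting at $(\frac12,0)$ reaches $(-\frac12,0)$ at a finite time $T_*$.

The recursion is Euler's method for this equation, with steps $h_n\le\epsilon$ and perturbations of size at most $\epsilon h_n|w_n|$. By the discrete Gronwall inequality, its error on $[0,T_*+1]$ is $O(\epsilon)$. It suffices to take $\epsilon$ small. □

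**Theorem 3.2** *Assume Condition 3.3.*

1. *If $\sum\alpha_n^2<\infty$, then $x_n\to p$ almost everywhere on every problem satisfying Conditions 3.1 and 3.2.*
2. *Suppose that $\sum\alpha_n^2=\infty$, $\lambda L>1$, $N\ge4$ and (10) holds. Then there are a superposition operator of class $(m,L)$ and a constant function $x_0$ such that, for $C=H$, the search (2) returns $\tau_n=\lambda$ for all $n$, the iterates are uniformly bounded, and both $\{x_n(t)\}$ and $\{y_n(t)\}$ diverge for every $t\in(0,1)$.*

*Proof* In part 1, (8) gives $\sum\|u_n\|^2<\infty$. Hence $\sum|u_n(t)|^2<\infty$ almost everywhere.

For part 2 we may take $N=4$, since further coordinates can be kept at zero. We write $x=(\xi,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^2$. The coordinate $\xi$ will dominate the test (2), $v$ will measure time, and $w$ will carry the pulses.

Take $F$ and $\epsilon$ from Lemma 3.4, and put $\ell=\min\{1/4,\Lambda-1\}$. Choose $g>0$ with

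$$g\overline\omega\le\epsilon,\qquad g(2+\operatorname{Lip}F)\le\ell/2,$$

and put $h=g\underline\kappa$. Call a sequence $\{h_n\}$ *admissible* if $h\le h_n\le\epsilon\beta_n$ for all $n$. The constants in Claims 1 and 2 do not depend on the admissible sequence.

Let $v_0=1$ and $v_{n+1}=(1-\alpha_n-h_n)v_n$. Then

$$\underline\beta/2\le v_{n+1}/v_n\le1-h.\tag{16}$$

Fix $n_0$ with $\alpha_{n_0}\le\epsilon h$. For $n\ge n_0$ we have $\alpha_n\le\epsilon h_n$ and $v_{n+1}\ge\frac34v_n$. Define

$$\chi_j(v)=\max\{0,\ 2^{-j}-|v-2^{1-j}|\}.$$

Let $i_j$ be the first $n$ with $v_n<3\cdot2^{-j}$, and let $k_j$ be the first $n$ with $v_n\le2^{-j}$. Then $\chi_j(v_n)=0$ unless $i_j\le n<k_j$. By (16),

$$k_j-i_j\le B:=1+(\log3)/h,$$

and $i_j\to\infty$ uniformly over admissible sequences. Choose $j_0$ such that $i_j>n_0$ and $2^{B+1-j}\le\epsilon$ for all $j\ge j_0$.

**Claim 1.** *There are constants $K_1,c>0$ and integers $D$ and $\bar n_j$ with the following property. For each admissible sequence there are strictly increasing integers $T_j\le Dj$, $j\ge j_0$, such that every solution of*

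$$w_{n+1}=(1-\alpha_n)w_n+h_n\big(F(w_n)+(\chi_j(v_n),0)\big),\quad n\ge i_j,\qquad|w_{i_j}|\le h2^{-j-2},$$

*satisfies:*

- (i) *$|w_n|\le K_1e^{-c|n-T_j|}$ for all $n\ge i_j$;*
- (ii) *$w_n\in Q$ and $w_n^1\ge\frac12$ for some $n\in[i_j,\bar n_j]$;*
- (iii) *$|w_n|\le hv_n/12$ for all $n\ge\bar n_j$.*

For $n\ge k_j$ put

$$\Gamma_j(n)=2^{-j}\prod_{k=k_j}^{n-1}(1-\alpha_k+2h_k).$$

Each factor lies in $[1+h,1+2\epsilon]$. Let $T_j$ be the first $n\ge k_j$ with $\Gamma_j(n)\ge1$. Both $k_j$ and $T_j-k_j$ are $O(j)$, so $T_j\le Dj$ for some integer $D$. For $k_{j+1}\le n\le T_j$ we have $\Gamma_{j+1}(n)\le\Gamma_j(n)/2<1$. Hence $T_{j+1}>T_j$.

We now follow the solution through four phases.

*The impulse, $i_j\le n\le k_j$.* In $Q$ we have $|w_{n+1}|\le2|w_n|+2^{-j}$. By induction, $|w_n|\le2^{B+1-j}\le\epsilon$ throughout this phase. Moreover, $|w_n^2|$ does not increase, and $w_{n+1}^1\ge w_n^1+h_n\chi_j(v_n)$. Since $v_{n+1}\ge\frac34v_n$, some $v_n$ lies in $[\frac32\,2^{-j},\frac52\,2^{-j}]$, where $\chi_j\ge2^{-j-1}$. Thus

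$$|w_{k_j}^2|\le h2^{-j-2}\le w_{k_j}^1\le2^{B+1-j}.\tag{17}$$

*Growth.* Let $n'$ be the first $n\ge k_j$ with $w_n^1\ge\frac12$. For $k_j\le n\le n'$ we have $w_n^1=2^jw_{k_j}^1\Gamma_j(n)$, while $|w_n^2|$ does not increase. Consequently

$$|w_{n'}-(\tfrac12,0)|\le2\epsilon,\qquad|w_n|\le2(1+h)^{n-n'}.$$

By (17), $\Gamma_j(n')$ lies between two positive constants, so $|n'-T_j|$ is bounded by a constant. Also by (17), the values $|w_n|$ in the first phase are at most a constant times $w^1_{k_j}$.

*Return.* Lemma 3.4 gives an index $n''\le n'+1+T_*/h$ such that $|w_n|\le R$ on $[n',n'']$, $w_{n''}\in Q$ and $w_{n''}^1<0$.

*Decay.* For $n\ge n''$ we have $w_{n+1}=(1-\alpha_n-2h_n)w_n$. This completes the proof of (i). Since $1-\alpha_n-2h_n\le(1-h)(1-\alpha_n-h_n)$, (16) gives

$$|w_n|/v_n\le(1-h)^{n-n''}(2/\underline\beta)^{n''}.$$

As $n''\le Dj+O(1)$, we can choose $\bar n_j\ge n''$, independently of the admissible sequence, so that (iii) holds. Then (ii) holds with $n=n'$.

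**Claim 2.** *There are a constant $K_2$ and a function $\chi(t,v)$, measurable in $t$ and $1$-Lipschitz in $v$ with $\chi(t,0)=0$, such that the following holds for every admissible sequence. The solution of*

$$w_0=0,\qquad w_{n+1}=(1-\alpha_n)w_n+h_n\big(F(w_n)+(\chi(t,v_n),0)\big)\tag{18}$$

*is uniformly bounded and satisfies $\|(v_n,w_n)\|\le K_2\alpha_n$. For every $t$, we have $\liminf_n|w_n(t)|=0$, and infinitely often $w_n(t)\in Q$ with $w_n^1(t)\ge\frac12$.*

Since $\{\alpha_n\}$ is nonincreasing, $\sum_j\alpha_{Dj}^2=\infty$. We can therefore choose successive finite blocks $J_1,J_2,\dots$ of integers $j\ge j_0$ with two properties:

- For each block, $(0,1)$ is partitioned into intervals $E_j$, $j$ in the block, of lengths at most $\alpha_{Dj}^2$.
- If $j$ belongs to one block and $j'$ to the next, then $j'\ge j+2$ and $i_{j'}\ge\bar n_j$ for every admissible sequence.

Put $\chi(t,v)=\sum_j\mathbf 1_{E_j}(t)\chi_j(v)$. For fixed $t$ the nonzero terms have disjoint supports, so $\chi(t,\cdot)$ is $1$-Lipschitz.

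Each $t$ lies in exactly one interval $E_j$ from each block. Up to the first corresponding time $i_j$ we have $w_n(t)=0$. If $j<j'$ are consecutive indices for $t$, then (iii) gives

$$|w_{i_{j'}}(t)|\le hv_{i_{j'}}/12\le h2^{-j'-2}.$$

So Claim 1 applies successively on the intervals $[i_j,i_{j'}]$. This proves uniform boundedness and the pointwise assertions. By (i), $T_j\le Dj$ and Lemma 2.2,

$$\|w_n\|^2\le K_1^2\sum_j\alpha_{T_j}^2e^{-2c|n-T_j|}\le K'\alpha_n^2\sum_je^{-c|n-T_j|}.$$

The last sum is bounded because the $T_j$ are distinct integers. Finally, $v_n\le(1-h)^n=O(\alpha_n)$.

**Claim 3.** *Algorithm 3.1 generates such a sequence.*

For $U=(v,w)$ put

$$G(t,U)=g\big(-v,\ F(w)+(\chi(t,v),0)\big).$$

This map is $(\ell/2)$-Lipschitz and vanishes at $0$. Let $S$ be given by Lemma 3.3. With $b=5K_2/(\mu s)$, define

$$\lambda\,a(t,\xi,U)=\big(s(\xi+b),\ U+S(t,U)\big),\qquad x_0=(0,1,0,0).$$

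Since $1-\ell\ge s$ and $1+\ell\le\Lambda$, the operator is of class $(m,L)$. Its zero is $p=(-b,0,0,0)$. By Lemma 3.2, $b\alpha_n\le\xi_n+b\le b$ for all $n$.

If $\tau_n=\lambda$, the last three coordinates of $y_n$ are $-S(t,U_n)$. By (15), those of $d_n=\lambda Ay_n$ are $-G(t,U_n)$. So (7) becomes

$$U_{n+1}=(1-\alpha_n)U_n+\kappa_nG(t,U_n).$$

This is the recursion for $v_n$ together with (18), with $h_n=g\kappa_n\in[h,\epsilon\beta_n]$.

Suppose that $\tau_k=\lambda$ for all $k<n$. The numbers $h_0,\dots,h_{n-1}$ extend to an admissible sequence, so $\|U_n\|\le K_2\alpha_n$ by Claim 2. Let $r=\lambda Ax_n$ and $y=x_n-r$. Then $\|r\|\ge sb\alpha_n$, and

$$\lambda^2\|Ax_n-Ay\|^2\le s^2\|r\|^2+(1+\ell)^4\|U_n\|^2\le\frac{\mu^2}4\|r\|^2+16K_2^2\alpha_n^2\le\mu^2\|r\|^2.$$

Thus $\tau_n=\lambda$, and by induction this holds for every $n$.

Claim 2 now shows that $\{x_n\}$ is uniformly bounded and diverges at every $t$. For $\{y_n\}$, note that $|S(t,U_n)|\le\ell|U_n|$ tends to $0$ along a subsequence. On the other hand, whenever $w_n\in Q$ and $w_n^1\ge\frac12$, (15) gives $2|S(t,U_n)|\ge|G(t,U_n)|\ge g$. So $\{y_n(t)\}$ diverges as well. □

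For scalar problems with interval constraints, part 1 does not need strong monotonicity. The proof uses the Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [2].

**Proposition 3.2** *Let $N=1$, let $A$ be of class $(0,L)$, and let $C$ be a pointwise set. Suppose that (1) is solvable, and let $p$ be its solution of least norm. If Condition 3.3 holds and $\sum\alpha_n^2<\infty$, then $x_n\to p$ almost everywhere.*

*Proof* By (6) with $v=p$, the sequence $\{x_n\}$ is bounded in $H$. We have $A+N_C=\partial\Phi$, where

$$\Phi(x)=\int_0^1\!\!\int_0^{x(t)}a(t,\xi)\,d\xi\,dt\ \text{ on }C,\qquad\Phi=+\infty\ \text{ elsewhere}.$$

This function attains its minimum at $p$. Put

$$\varrho=\frac{2\lambda}{(2-\gamma)(1-\mu)},\qquad\Phi_\varrho(x)=\min_v\Big\{\Phi(v)+\frac{\|x-v\|^2}{2\varrho}\Big\}.$$

Let $v_n$ be the minimizer for $x=x_n$, so that $g_n=(x_n-v_n)/\varrho\in\partial\Phi(v_n)$. Monotonicity gives

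$$2\langle d_n,y_n-v_n\rangle\ge2\tau_n\langle g_n,\varrho g_n-r_n\rangle\ge\tau_n\big(\varrho\|g_n\|^2-\|r_n\|^2/\varrho\big).$$

By (6) and (7), there are positive constants $c,K'$ such that

$$\|x_{n+1}-v_n\|^2\le\|x_n-v_n\|^2-c(\|r_n\|^2+\|g_n\|^2)+K'\alpha_n(\|r_n\|+\|g_n\|+\alpha_n).$$

Young's inequality then yields

$$2\varrho\big(\Phi_\varrho(x_{n+1})-\Phi_\varrho(x_n)\big)\le-\tfrac c2\|r_n\|^2+K''\alpha_n^2.$$

Hence $\sum\|r_n\|^2<\infty$, and $\sum r_n(t)^2<\infty$ almost everywhere.

Fix such a $t$ at which $p(t)$ is the solution of least modulus of the scalar VI; this also holds almost everywhere. At this point,

$$u_{n+1}=(1-\alpha_n)\hat u_n-\alpha_np,\qquad\hat u_n=u_n-\frac{\kappa_n}{1-\alpha_n}d_n.$$

Since $(y_n-p)d_n\ge0$ and $|d_n|\le(1+\lambda L)|r_n|$, we have $\hat u_n^2\le u_n^2+K'''r_n^2$. Therefore

$$u_{n+1}^2\le(1-\alpha_n)u_n^2+K'''r_n^2+\alpha_n\min\{p^2,\,-2pu_{n+1}\}.$$

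The first entry of the minimum shows that $\{u_n(t)\}$ is bounded. As $r_n(t)\to0$ and $\tau_n\in[\underline\tau,\lambda]$, every cluster point of $\{x_n(t)\}$ solves the scalar VI. So $\limsup(-p(t)u_n(t))\le0$, and Lemma 2.3 gives $u_n(t)\to0$. □

## 4 Illustrations

The following examples are consequences of the proofs above and involve no computation.

*Example 1* The experiments in [4] use $\lambda=7.55$, $l=0.5$, $\mu=0.85$ and $\gamma=1.99$. After a shift of the index, their weights are $\alpha_n=1/(n+2)$ and $\beta_n=(1-\alpha_n)/2$. Theorem 3.1 applies with $L=1$ and $m=0.004$. With these parameters the iterates converge almost everywhere and in $L^2\log^\sigma L$ for $\sigma<2$, but they can fail to converge in $L^2\log^2L$.

The failure also occurs on the unit ball, the feasible set in [4, Example 1]. Indeed, (9) gives $\|u_n\|\le1$ for the problem (12). So every trial point lies in the ball of radius $2+\Lambda$, and this constraint does not change the run. Replacing $A$ by $(2+\Lambda)^{-1}A((2+\Lambda)\,\cdot)$ scales the run into the unit ball.

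*Example 2* Let $N=1$ and $C=H$, and let the data be constant on the cells of a uniform grid with $J$ cells. Assume Condition 3.3, $\alpha_n\asymp n^{-\nu}$, $\lambda L>1$ and (10). Among operators of class $(m,L)$ with $|x_0|\le1$ and $|a(\cdot,0)|\le L$, the worst-case overshoot as $J\to\infty$ is

$$\sup_n\|x_n-p\|_\infty\asymp\frac{\sqrt J}{(\log J)^\nu}.$$

The upper bound follows from (8), which gives $\|u_n\|_\infty\le\min\{K^{n+1},K\alpha_n\sqrt J\}$. For the lower bound, use only the stage $k=1$ in the proof of Theorem 3.1, with $t_1=1/J$ and $\delta=\delta_1$ on $(0,t_1)$. This is allowed for large $J$. Then $n_1\le n_1'=O(\log J)$, and (13) gives $\|u_{n_1}\|_\infty\ge c_0\alpha_{n_1}\sqrt J$. Thus refining the grid increases the worst pointwise error without bound, while the $L^2$ estimate in (8) does not depend on $J$.

*Example 3* The formula for $\omega_n$ entered the proofs only through (5). The results therefore hold for He's choice $\omega_n=\gamma\langle r_n,d_n\rangle/\|d_n\|^2$. They also hold for $\omega_n=1$, the Tseng-type correction of Thong and Hieu [11]. To see this, note that

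$$2\langle r_n,d_n\rangle\ge\|d_n\|^2+(1-\mu^2)\|r_n\|^2\ge\frac{2\|d_n\|^2}{1+\mu},$$

so (5) holds with $\gamma=1+\mu$. For $C=H$, the choice $\omega_n=1$ is the extragradient step.

In Theorem 3.2(2) no step is ever rejected. That example therefore applies to every rule that starts at $\lambda$ and keeps its step while (2) holds. One such rule is

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\},$$

used by Yang and Liu [15].

## 5 Conclusions

For strongly monotone superposition operators with bounded data, regular weights and $\lambda L>1$, the strong convergence of the methods in [4] cannot be improved to any $L^q$ with $q>2$. For weights of order $n^{-\nu}$ it improves by a logarithmic factor, with exact endpoint $L^2\log^{2\nu}L$. For systems with at least four components, square summability of the weights is necessary and sufficient for a guarantee of almost everywhere convergence. We have not determined whether it remains necessary for $N\le3$, or whether the $L^q$ blow-up can occur for linear multiplication operators.
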